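# Local minima of the hard ranking loss and gradient-free Boosting in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Werner and Ruckdeschel proposed to boost discontinuous losses by secant steps, which only compare loss values. Whether such steps minimize the target risk remained open. We study this question for the hard ranking loss, the criterion of maximum rank correlation estimation. We assume that an $s$-sparse linear score is Bayes optimal, with a linear margin on part of the population, and that two-dimensional projections of the data have Lipschitz sub-Gaussian densities.

Consider the $s$-dimensional problem with $n$ observations, and the vectors that cannot be improved by changing $b$ coefficients. Up to logarithmic factors, all of them have squared error at most $s/n+s^3/(bn^2)$. The second term is attained in the Gaussian linear model. Thus coordinatewise minimizers stop being uniformly rate optimal at about $s=n^{1/2}$ and can be inconsistent at $s=n^{2/3}$.

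For $p\gg n$ columns, a Boosting algorithm that only evaluates the raw loss reaches error $O(\sqrt{s\ln(np)/n})$ in $O(s\ln n)$ iterations without a warm start, provided that $s\ln(np)\le\sqrt n$. If a second-order condition holds, $s^5\ln^3(np)=o(n)$, and the nonzero coefficients exceed a multiple of $\sqrt{\ln(np)/n}$, then with a finer tolerance it selects exactly the relevant columns. It is then first-order equivalent to the maximum rank correlation estimator that knows them.

## 1 Introduction

An auditor who can inspect only a few cases needs a good ordering of the cases, preferably based on few predictors. The natural empirical criterion is the fraction of wrongly ordered pairs. This hard ranking loss is piecewise constant in the coefficients, so it offers no useful gradient.

Werner and Ruckdeschel (2019) pointed out that $L_2$-Boosting may never select some of the columns that matter for ranking. Their algorithm SingBoost therefore inserts secant steps, in which columns compete by the value of the target loss. Their consistency theorems, however, concern squared error in a linear regression model, and they assume that the chosen column is correlated with the least squares residual. They do not show that secant steps minimize the ranking risk or find the missing columns. The authors suggest that a smooth risk should protect such steps from being trapped by the jumps of the empirical loss.

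The same difficulty is well known elsewhere. The global minimizer of the loss is the maximum rank correlation estimator of Han (1987). Its statistical theory is developed in Sherman (1993), Clémençon et al. (2008), Fan et al. (2020) and Ma and Cai (2025). Exact computation uses mixed integer programming (Shin and Todorov, 2021), so coordinate search is a common substitute (Wang, 2007; Metzler and Croft, 2007).

Work in high dimensions has changed the criterion or the problem. Han et al. (2017) study local maximizers of a smoothed criterion. Tan (2016) relies on elliptical distributions. Dai et al. (2021) obtain the rate $n^{-1/3}$ for monotone single index models with general designs. Nock and Mansour (2024) give a secant-based Boosting theory for arbitrary losses, which does not address global optimality. Landscape theorems such as those of Mei et al. (2018) need a differentiable loss.

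We determine, up to logarithmic factors, how bad a local minimizer of the raw ranking loss can be. A smooth risk does give protection while the number of active columns is below about $\sqrt n$. Beyond this size there are traps of a simple kind. A score with $s$ coefficients can bring a constant fraction of $s$ observations almost to a tie and order them perfectly. This gains order $s^2$ pairs, and any appreciable change of a few coefficients loses them again. Our upper bound shows that nothing substantially worse exists. To our knowledge, neither bound was known, and there was no global guarantee for coordinate search on this loss in high dimensions.

Section 2 fixes the setting and Section 3 introduces the algorithm. Section 4 contains the positive results and Section 5 the matching traps. An outlook and a conclusion follow. All theorems are proved in Section 8.

## 2 Preliminaries

### 2.1 Empirical risk minimization and ranking

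We observe i.i.d. copies $Z_1,\dots,Z_n$ of $Z=(X,Y)\in\mathbb R^p\times\mathbb R$, where $n,p\ge2$. A prime denotes an independent copy. For $\theta\neq0$ let

$$\ell(\theta;z,z')=I\big((y-y')\langle\theta,x-x'\rangle<0\big),\qquad L_n(\theta)=\frac1{n(n-1)}\sum_{i\ne l}\ell(\theta;Z_i,Z_l),$$

and let $R(\theta)=\mathbb E L_n(\theta)$. Both functions are invariant under positive scaling of $\theta$.

We write $\|\theta\|_0$ for the number of nonzero entries, $\mathbb S_k$ for the set of unit vectors with $\|\theta\|_0\le k$, and $\mathbb R^B$ for the vectors supported on an index set $B$. Throughout,

$$\Lambda=\ln(np),\qquad \eta(x,x')=\mathbb E[\operatorname{sgn}(Y-Y')\mid X=x,X'=x'].$$

**Assumption 2.1.** There is a constant $M\ge1$ with the following properties.

**(H1)** There are $\beta\in\mathbb S_s$ and a set $A$ with $P(X\in A)\ge1/M$ such that, for all $x,x'$,
$$\eta(x,x')\,\langle\beta,x-x'\rangle\ \ge\ M^{-1}\langle\beta,x-x'\rangle^2\,I(x,x'\in A).$$

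**(H2)** Let $\theta,u$ be orthonormal, and let $\mathcal I$ be a half-line or $\mathbb R$. Then the measure $P((\langle\theta,X\rangle,\langle u,X\rangle)\in\cdot\,,\ Y\in\mathcal I)$ has a density $f(t_1,t_2)$ that is Lipschitz in $t_1$ and satisfies
$$f+|\partial f/\partial t_1|\le M\exp\big(-(t_1^2+t_2^2)/M\big).$$

We put $S=\operatorname{supp}\beta$. Unless stated otherwise, $c,C>0$ depend only on $M$ and may change from line to line.

Condition (H1) says that $\beta$ is Bayes optimal for ranking and that there is signal on a fixed fraction of the population. We assume no moments of $Y$, no single index structure, and no symmetry or incoherence of the design.

**Example 2.2.** Let $X=U+N$, where $N$ is standard normal and $U$ is any independent sub-Gaussian vector. Let
$$Y=G\big(\langle\beta,X\rangle+\sigma(X)\xi\big).$$
Here $G$ is strictly increasing, $\xi$ is an independent standard normal variable, and $\sigma$ is Lipschitz and bounded away from $0$ and $\infty$. Then
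$$\eta(x,x')=2\Phi\Big(\langle\beta,x-x'\rangle\big/\sqrt{\sigma(x)^2+\sigma(x')^2}\Big)-1,$$
so (H1) holds with $A=\{|\langle\beta,x\rangle|\le C\}$.

For (H2), condition on $U$ and on the part of $N$ orthogonal to $\theta,u$. The density becomes a shifted Gaussian density times a bounded Lipschitz function. Averaging over the sub-Gaussian shift gives the bound. The resulting $M$ does not depend on $p$ or $G$.

### 2.2 Singular parts

In the terminology of Werner and Ruckdeschel, columns that are relevant for the target loss but never selected by $L_2$-Boosting form a *singular part*. Such columns occur under our assumptions.

**Example 2.3.** In Example 2.2 take $U=0$, $G=\exp$, $\sigma(x)^2=3-2\tanh x_1$ and $\beta=(r,\sqrt{1-r^2},0,\dots,0)$. The covariance of $Y$ with the first column is a positive multiple of $\mathbb E[N_1\exp(rN_1-\tanh N_1)]$. This is negative at $r=0$ and positive at $r=1$, so it vanishes for some $r\in(0,1)$. For this $r$, population $L_2$-Boosting with step size below one never selects the first column, although the optimal ranking uses it.

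## 3 Boosting by secant steps only

We charge a price $\lambda\ge0$ for each selected column:
$$F_\lambda(\theta)=L_n(\theta)+\lambda\|\theta\|_0 .$$

**Definition 3.1.** A unit vector $\theta$ is a **$b$-wise minimizer** of $F_\lambda$ if $F_\lambda(\theta+v)\ge F_\lambda(\theta)$ whenever $\|v\|_0\le b$ and $\theta+v\ne0$. For $b=1$ we call it a **coordinatewise minimizer**.

The length of $v$ is not restricted. In particular, exact line search cannot leave a coordinatewise minimizer.

For $0<\varepsilon\le\lambda\le1/4$ define the candidate set
$$\mathcal C(\theta)=\big\{\theta+te_j:\ j\le p,\ t\in\{\pm\sqrt\lambda,\ \pm\sqrt\varepsilon,\ -\theta_j\}\big\}\setminus\{0\}.$$

> **Algorithm 1 (SingRank).**
>
> **Initialization:** Data, a final price $\lambda_{\min}\in\{1/4,1/8,\dots\}$, a relative tolerance $\gamma\in(0,1]$, and $\theta=e_1$.
>
> **For** $\lambda=1/4,\,1/8,\dots,\lambda_{\min}$, set $\varepsilon=\gamma\lambda$ and repeat:
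> 1. Find a minimizer $\theta'$ of $F_\lambda$ in $\mathcal C(\theta)\cup\{-\theta\}$.
> 2. If $F_\lambda(\theta')<F_\lambda(\theta)-\varepsilon$, replace $\theta$ by $\theta'/\|\theta'\|$. Otherwise pass to the next $\lambda$.
>
> **Return** $\theta$.

**Remark 3.2 (Relation to SingBoost).** Here every step is a secant step, the step lengths do not come from least squares fits, and columns can be dropped. Our algorithmic results concern this variant. Dropping columns is taken from forward-backward selection (T. Zhang, 2011), and the decreasing price from homotopy methods (Xiao and Zhang, 2013). Coordinatewise optimality for smooth sparse problems is studied by Beck and Eldar (2013).

**Remark 3.3 (Complexity).** An iteration evaluates $L_n$ at no more than $5p+1$ points. Each evaluation costs $O(n\ln n)$ operations (Knight, 1966).

## 4 Statistical properties

**Theorem 4.1 (All local minimizers).** Assume (H1) and (H2). With probability at least $1-1/n$, the following holds simultaneously for all $k\ge s$, $1\le b\le k$ and $\lambda\ge0$.

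**a)** Every $b$-wise minimizer $\theta\in\mathbb S_k$ of $F_\lambda$ satisfies
$$\|\theta-\beta\|^2\le C\Big(\lambda s+\frac{k\Lambda}n+\frac{k^3\Lambda^3}{b\,n^2}\Big).$$

**b)** If $C(\Lambda/n+k^2\Lambda^3/n^2)\le\lambda\le1/4$, then every coordinatewise minimizer $\theta\in\mathbb S_k$ satisfies $\|\theta\|_0\le Cs$ and $\|\theta-\beta\|^2\le C\lambda s$.

The choice $\lambda=0$ and $k=s=p$ covers the classical unpenalized problem. The bounds also hold for the excess ranking risk, because $R(\theta)-R(\beta)\le C\|\theta-\beta\|^2$ (Section 8.1).

The resolution at which the empirical loss behaves like a smooth function on $\mathbb S_k$ turns out to be
$$\rho_k^2=\Big(\frac{k^2\Lambda^3}{n^4}\Big)^{1/3}+\frac{k^2\Lambda^3}{n^2}\ \le\ \frac1n+\frac{2k^2\Lambda^3}{n^2}.\tag{4.1}$$

**Theorem 4.2 (Global convergence of SingRank).** Assume (H1) and (H2). There are constants $\gamma_0,C_0>0$, depending only on $M$, with the following property. Let $\gamma\le\gamma_0$ and $\lambda_{\min}\ge C_0\max(\Lambda/n,\ \rho_s^2/\gamma)$. Then, with probability at least $1-1/n$:

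- all iterates have at most $Cs$ nonzero entries;
- the algorithm stops after at most $C\gamma^{-1}s\ln n$ iterations;
- its output satisfies $\|\hat\theta-\beta\|^2\le C\lambda_{\min}s$.

**Remark 4.3 (Optimality).** If $s\Lambda\le\sqrt n$ and $n$ is large, we may take $\gamma=\gamma_0$ and $\lambda_{\min}\asymp\Lambda/n$. Neither choice involves $s$. The error is then $O(\sqrt{s\Lambda/n})$ and the total cost is $O(snp\ln^2n)$. For $p\ge n$ this is the minimax rate of the sparse Gaussian linear model (Raskutti et al., 2011).

For variable selection we add a second-order condition of the kind used by Sherman (1993).

**(H3)** There is a symmetric matrix $H$ with $H\beta=0$ such that $\|\nabla R(\theta)-H(\theta-\beta)\|\le M\|\theta-\beta\|^2$ for all unit vectors $\theta$.

Let $H_S$ be $H$ with the rows and columns outside $S$ set to zero, and let $H_S^+$ be its pseudoinverse. Put
$$h_z(\theta)=\mathbb E\,\ell(\theta;z,Z'),\qquad W=\frac2n\sum_{i}\nabla h_{Z_i}(\beta).$$
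The gradients exist by Lemma 8.1. Let $\hat\theta^{\rm or}$ be any minimizer of $L_n$ among the unit vectors in $\mathbb R^S$.

**Theorem 4.4 (Exact selection and oracle property).** Assume (H1)–(H3). For every sufficiently large constant $C_1$ there are $c,C$, depending on $M$ and $C_1$, with the following property. Suppose that
$$s^5\Lambda^3\le cn,\qquad \min_{j\in S}|\beta_j|\ge C\sqrt{\Lambda/n},$$
and let $\lambda$ be a power of $1/2$ in $[C_1\Lambda/n,\,2C_1\Lambda/n]$. With probability at least $1-2/n$,
$$\operatorname{supp}\theta=S,\qquad \|\theta-\hat\theta^{\rm or}\|+\|\theta-\beta+H_S^+W\|\le\frac C{\sqrt n}\Big(\frac{s^5\Lambda^3}n\Big)^{1/6}.$$
This holds for every coordinatewise minimizer $\theta$ of $F_\lambda$ with $\|\theta\|_0\le\sqrt n/\Lambda$. It also holds for the output of SingRank with $\lambda_{\min}=\lambda$ and $\gamma=C_0\rho_s^2/\lambda$.

**Remark 4.5 (Singular parts and inference).** Under these conditions no relevant column is missed and no irrelevant one is kept, after polynomially many iterations. No irrepresentability condition is needed. This contrasts with Example 2.3 and with the failures of $L_2$-Boosting found by Vogt (2018). For $p\ge n$, the order $\sqrt{\Lambda/n}$ of the smallest coefficient is necessary even in the Gaussian linear model (Wainwright, 2009).

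The vector $W$ is an average of centered i.i.d. sub-Gaussian vectors. So if $s^5\Lambda^3=o(n)$, then $\sqrt n\langle u,\theta-\beta\rangle$ is asymptotically normal for deterministic unit vectors $u$ such that the variance of $\sqrt n\langle u,H_S^+W\rangle$ stays bounded away from zero.

## 5 Traps

The last term in Theorem 4.1 a) cannot be removed.

**Theorem 5.1 (Matching lower bound).** Let $X\sim\mathcal N(0,I_p)$ and $Y=\langle\beta,X\rangle+\xi$, with $\xi$ independent and standard normal. Let $s\le p$ be even and $\beta=s^{-1/2}(e_1+\dots+e_s)$. There are absolute constants $c,C$ such that, if $b\ge1$ and
$$C\sqrt{nb\Lambda}\le s\le(bn^2)^{1/3},$$
then the following holds with probability at least $1-1/n$.

There is a unit vector $\theta$ with support $S$ and without tied scores that is a $b$-wise minimizer of $F_\lambda$ for every $\lambda\in[0,c/s]$, and
$$\|\theta-\beta\|^2\ge c\,\frac{s^3}{b\,n^2}.$$
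On the same event, $\|\hat\theta^{\rm or}-\beta\|^2\le Cs\Lambda/n$.

**Remark 5.2 (Three regimes).** This model satisfies (H1)–(H3) with an absolute constant $M$. For $p=s$, $\lambda=0$ and $b=1$, Theorems 4.1 and 5.1 give the following errors, up to logarithmic factors.

| Number of columns | Global minimizer | Worst coordinatewise minimizer |
|---|---|---|
| $s\le n^{1/2}$ | at most $\sqrt{s/n}$ | at most $\sqrt{s/n}$ |
| $n^{1/2}\ll s\ll n^{2/3}$ | at most $\sqrt{s/n}$ | of order $s^{3/2}/n$ |
| $s\approx n^{2/3}$ | at most $n^{-1/6}$ | bounded away from zero |

For $\sqrt n\ll s\ll n$, making every $b$-wise minimizer rate optimal takes $b\approx s^2/n$ simultaneous changes, again up to logarithmic factors.

**Remark 5.3 (Scope).** A method that only accepts strictly improving changes of at most $b$ coefficients cannot leave the trap. We do not claim that SingRank reaches a trap from its own starting point, or that estimation is computationally hard in this model.

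## 6 Outlook

Condition (H2) allows categorical predictors only after a continuous perturbation, as in Example 2.2. For purely categorical predictors the risk itself is piecewise constant, and a different argument is needed. The tuning constants depend on $M$, and we have not studied their choice from data. The logarithmic gap between Theorems 4.1 and 5.1 is open, as is the best exponent of $s$ in Theorem 4.4.

## 7 Conclusion

Under (H1) and (H2), comparing values of the hard ranking loss is enough to estimate a sparse optimal score at the usual sparse regression rate, up to about $\sqrt n$ relevant columns. Under the stronger conditions of Theorem 4.4, it also recovers those columns exactly. Beyond about $\sqrt n$ columns, even an analytic risk does not exclude bad coordinatewise minimizers.

## 8 Technical proofs

We write $P_n$ for the empirical measure and $D=X-X'$. Let $\omega=P(Y\ne Y')$, and let $\omega_n$ be the fraction of pairs with $Y_i\ne Y_l$. By (H2), projections of $X$ onto unit vectors are uniformly sub-Gaussian and have densities bounded by $C$. In particular,
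$$R(\theta)=\tfrac12\omega-\tfrac12\mathbb E\big[\eta(X,X')\operatorname{sgn}\langle\theta,D\rangle\big],\tag{8.1}$$
so $\beta$ minimizes $R$. We freely use the standard Hoeffding, Bernstein, bounded differences, VC and Gaussian matrix bounds (see Vershynin, 2018).

### 8.1 The risk

**Lemma 8.1.** For every $z=(x,y)$ and every unit vector $\theta$, the gradient $G_z(\theta)=\nabla h_z(\theta)$ exists and is orthogonal to $\theta$. For $\|v\|\le1/2$ and $v^\perp=v-\langle v,\theta\rangle\theta$,
$$|h_z(\theta+v)-h_z(\theta)|+|\langle G_z(\theta),v\rangle|\le C\big(\|v\|+|\langle v^\perp,x\rangle|\big),\tag{8.2}$$
$$|h_z(\theta+v)-h_z(\theta)-\langle G_z(\theta),v\rangle|\le C\big(\|v\|^2+\langle v^\perp,x\rangle^2\big).\tag{8.3}$$
For unit vectors $u$, the variable $\langle G_Z(\theta)-G_Z(\beta),u\rangle$ has sub-exponential norm at most $C\|\theta-\beta\|$.

*Proof.* Let $u\perp\theta$ be a unit vector, and put $x_\theta=\langle\theta,x\rangle$ and $x_u=\langle u,x\rangle$. Let $f$ be the density of $(\langle\theta,X'\rangle,\langle u,X'\rangle)$ weighted by $\operatorname{sgn}(y-Y')$. It is a difference of two densities from (H2), and
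$$h_z(\theta+tu)-h_z(\theta)=-\int\!\!\int_0^{t(x_u-t_2)}f(x_\theta+r,t_2)\,dr\,dt_2 .$$
This is $O(|t|(1+|x_u|))$, and it equals
$$-t\int(x_u-t_2)f(x_\theta,t_2)\,dt_2+O\big(t^2(1+x_u^2)\big).$$

The functions $\int f\,dt_2$ and $\int t_2f\,dt_2$ are the continuous densities of $\langle\theta,X'\rangle$ under the weights $\operatorname{sgn}(y-Y')$ and $\operatorname{sgn}(y-Y')\langle u,X'\rangle$. Hence the coefficient of $t$ is linear in $u$, which defines $G_z(\theta)\perp\theta$. Since $\theta+v$ is a positive multiple of $\theta+v^\perp/(1+\langle v,\theta\rangle)$, we obtain (8.2) and (8.3).

For the last claim let $r=\|\theta-\beta\|$. If $r>1/4$, use (8.2). Otherwise expand $h_z(\theta+ru)$ around both $\theta$ and $\beta$, and expand $h_z(\theta)$ around $\beta$. This writes $r\langle G_z(\theta)-G_z(\beta),u\rangle$ as a signed sum of three remainders (8.3). Each has sub-exponential norm at most $Cr^2$. ∎

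Taking expectations shows that $\nabla R=\mathbb EG_Z$ and $\nabla R(\beta)=0$, that $\|\nabla R(\theta)\|\le C\|\theta-\beta\|$, and that $R$ is Lipschitz on the sphere. Moreover,
$$|R(\theta+v)-R(\theta)-\langle\nabla R(\theta),v\rangle|\le C\|v\|^2\qquad(\|\theta\|=1,\ \|v\|\le1/2).\tag{8.4}$$

The next lemma adapts to pairs an argument from learning halfspaces with bounded noise (Y. Zhang et al., 2017; Diakonikolas et al., 2020; C. Zhang and Li, 2021).

**Lemma 8.2.** For unit vectors $\theta$,
$$\langle\nabla R(\theta),\theta-\beta\rangle\ge c\,\|\theta-\beta\|^2\,\|\theta+\beta\|^2 .$$
Moreover, $R(-\beta)\ge\omega/2+c$.

*Proof.* The second claim follows from (8.1), (H1) and the bounded density of $\langle\beta,D\rangle$.

For the first, let $\theta\ne\pm\beta$ and write $\beta=\theta\cos\alpha+u\sin\alpha$ with a unit vector $u\perp\theta$. Adding $t\beta$ to $\theta$, with $t>0$, can only change the order of a pair towards the order given by $\beta$. By (8.1) and (H1),
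$$R(\theta)-R(\theta+t\beta)\ge\frac1M\,\mathbb E\Big[|\langle\beta,D\rangle|\,I(X,X'\in A)\,I\Big(0<-\frac{\langle\theta,D\rangle}{\langle\beta,D\rangle}<t\Big)\Big].$$

Let $\psi$ be the density of $(\langle\theta,X\rangle,\langle u,X\rangle)$ on the event $X\in A$. The corresponding density of differences is a convolution of $L_2$ functions, so it is continuous. Divide by $t$ and let $t\downarrow0$. Fatou's lemma gives
$$-\langle\nabla R(\theta),\beta\rangle\ge\frac{\sin^2\alpha}M\iiint(t_2-t_2')^2\,\psi(t_1,t_2)\psi(t_1,t_2')\,dt_2\,dt_2'\,dt_1 .$$

Put $m(t_1)=\int\psi\,dt_2$. Since $\psi\le M$, the inner double integral is at least $m(t_1)^4/(6M^2)$. The function $m$ has mass at least $1/(2M)$ on $[-C,C]$, so $\int m^4\ge c$. Finally, $\nabla R(\theta)\perp\theta$ and $4\sin^2\alpha=\|\theta-\beta\|^2\|\theta+\beta\|^2$. ∎

### 8.2 A uniform secant expansion

For a symmetric kernel $\kappa$, let $U_n\kappa$ be its U-statistic and put $\kappa_1(z)=\mathbb E\kappa(z,Z')$. Hoeffding's decomposition is
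$$U_n\kappa=\mathbb E\kappa+2(P_n-P)\kappa_1+\mathcal D_n\kappa,\qquad \mathcal D_n\kappa=U_n\kappa-2P_n\kappa_1+\mathbb E\kappa .$$

**Lemma 8.3.** Suppose that $|\kappa(z,z')|\le I(|\langle\theta,x-x'\rangle|\le w)$ for a unit vector $\theta$ and some $w\in[0,\infty]$. Put $\bar w=\min(w,1)$. For $q\ge1$, with probability at least $1-Ce^{-q}$,
$$|\mathcal D_n\kappa|\le C\Big(\frac{\sqrt{\bar wq}}n+\frac{\bar wq}n+\frac{q^2}{n^2}\Big).$$

*Proof.* We have $\mathcal D_n\kappa=U_n\kappa_2$ for the canonical kernel $\kappa_2(z,z')=\kappa(z,z')-\kappa_1(z)-\kappa_1(z')+\mathbb E\kappa$. We use the inequality of Giné et al. (2000); see also Giné and Nickl (2016, Thm. 3.4.8). For bounded canonical kernels it states that, with probability at least $1-Ce^{-q}$,
$$|U_n\kappa_2|\le C\Big(\frac{\|\kappa_2\|_{L_2}\sqrt q}n+\frac{\|\kappa_2\|_{\rm op}\,q}n+\sup_z\|\kappa_2(z,\cdot)\|_{L_2}\frac{q^{3/2}}{n^{3/2}}+\frac{\|\kappa_2\|_\infty q^2}{n^2}\Big).$$
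Here $\|\cdot\|_{\rm op}$ is the norm of the integral operator on $L_2(P)$.

In our case $|\kappa_2|\le4$ and $\sup_z\mathbb E|\kappa_2(z,Z')|\le C\bar w$. So both $L_2$ norms are at most $C\sqrt{\bar w}$, and Schur's test gives $\|\kappa_2\|_{\rm op}\le C\bar w$. The resulting third term is the geometric mean of the second and the fourth, up to a constant. ∎

**Proposition 8.4.** With probability at least $1-1/n$, the following holds for all $k\ge s$ with $d:=k\Lambda\le n$. For every $\theta\in\mathbb S_k$ there is a vector $g(\theta)$ such that
$$|L_n(\theta)-R(\theta)|+\sup_{u\in\mathbb S_{2k}}|\langle g(\theta)-\nabla R(\theta),u\rangle|\le C\sqrt{d/n},\tag{8.5}$$
$$\sup_{u\in\mathbb S_{2k}}|\langle g(\theta)-\nabla R(\theta)-W,u\rangle|\le C\|\theta-\beta\|\sqrt{d/n},\tag{8.6}$$
and, whenever $\|v\|_0\le2k$ and $\|v\|\le1/2$,
$$|L_n(\theta+v)-L_n(\theta)-\langle g(\theta),v\rangle|\le C(\|v\|^2+\rho_k^2).\tag{8.7}$$

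*Proof.* We work on the event that all entries of the regressor matrix are at most $C\sqrt\Lambda$ in absolute value. It fails with probability at most $(np)^{-3}$.

Fix $k$. Choose $n^{-4}$-nets, support by support, of $\mathbb S_k$ and of the set of admissible $v$. Include $\beta$ in the first net. Let $\theta'$ be a net point nearest to $\theta$, and let $v'$ approximate $v$ within its support. There are at most $e^{Cd}$ pairs $(\theta',v')$. We apply each tail bound at a level $q$ that is a large multiple of $d$. This allows a union bound over the nets and over $k$. Define
$$g(\theta)=\nabla R(\theta)+2(P_n-P)G(\theta').$$

*Step 1: Reduction to the nets.* The losses of a pair at $\theta+v$ and at $\theta'+v'$ can differ only if $|\langle\theta'+v',X_i-X_l\rangle|\le Cn^{-3}$. Apply Lemma 8.3 to the indicator of this band, whose projection $\kappa_1$ is at most $Cn^{-3}$. The fraction of such pairs is at most $Cd^2/n^2$. Hence passing to the nets changes $L_n-R$ by at most $Cd^2/n^2\le C\rho_k^2$.

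*Step 2: Linear terms.* Hoeffding's inequality for U-statistics bounds $L_n-R$ on the net. By (8.2), $\langle G_Z(\theta'),u\rangle$ is sub-Gaussian. Taking $1/2$-nets of the spheres in $\mathbb S_{2k}$ gives the rest of (8.5).

In the same way, Bernstein's inequality and the last claim of Lemma 8.1 give (8.6), since $\|\theta'-\beta\|\le2\|\theta-\beta\|$. Bernstein's inequality also gives $P_n\langle v'^\perp,X\rangle^2\le C\|v'\|^2$. By (8.3), therefore,
$$(P_n-P)\big[h(\theta'+v')-h(\theta')\big]=\langle(P_n-P)G(\theta'),v'\rangle+O(\|v'\|^2).$$

*Step 3: Degenerate terms.* Write $v'=tu$ with $\|u\|=1$ and $t\ge0$, and let $\kappa=\ell(\theta'+v')-\ell(\theta')$. This kernel vanishes unless $|\langle\theta',x-x'\rangle|\le t|\langle u,x-x'\rangle|$.

Call a row *large* if $|\langle u,x\rangle|>T$. Choose $T=C\sqrt\Lambda\ge1$ so that $\mathbb E[e^{c\langle u,X\rangle^2}I(X\text{ large})]\le n^{-3}$. Markov's inequality for the exponential of $c\sum_{i\text{ large}}\langle u,X_i\rangle^2$ then gives
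$$\sum_{i\text{ large}}\big(1+|\langle u,X_i\rangle|\big)\le Cd.\tag{8.8}$$

Split $\kappa=\kappa^{(0)}+\kappa^{(1)}$, where $\kappa^{(0)}$ is the restriction to pairs without a large row. Lemma 8.3 with $w=2Tt$, followed by Young's inequality, gives
$$|\mathcal D_n\kappa^{(0)}|\le C\Big(\frac{\sqrt{Ttd}}n+\frac{Ttd}n+\frac{d^2}{n^2}\Big)\le C(t^2+\rho_k^2).$$

For $\kappa^{(1)}$, cut the range of the scores $\langle\theta',X_l\rangle$ into at most $Cn^2$ cells of length $d/n$. By Chernoff's bound each cell contains at most $Cd$ scores. So every interval of length $w$ contains at most $C(nw+d)$ scores.

Assign each pair with $\kappa^{(1)}\neq0$ to its row $i$ with the larger value of $|\langle u,X_i\rangle|$. This row is large, and it receives at most $C(nt|\langle u,X_i\rangle|+d)$ pairs. By (8.8),
$$|U_n\kappa^{(1)}|\le C(td/n+d^2/n^2).$$
Furthermore $|\kappa^{(1)}_1(z)|\le n^{-3}+Ct|\langle u,x\rangle|I(x\text{ large})$ and $|\mathbb E\kappa^{(1)}|\le2n^{-3}$. Using (8.8) again, we get $|\mathcal D_n\kappa^{(1)}|\le C(t^2+\rho_k^2)$.

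The three steps and (8.4) prove (8.7). ∎

### 8.3 Proofs of the upper bounds

We work on the event of Proposition 8.4. We abbreviate $\Delta=\theta-\beta$, $J=\operatorname{supp}\theta$, $g=g(\theta)$ and $\rho=\rho_k$.

If $\theta\in\mathbb S_k$ satisfies $L_n(\theta)\le\omega_n/2+\varepsilon$ for some $\varepsilon\ge0$, then
$$c\|\Delta\|^2\le\langle g,\Delta\rangle+C(d/n+\varepsilon).\tag{8.9}$$
Indeed, almost surely $\omega_n=L_n(e_j)+L_n(-e_j)$ for every $j$. So (8.5) gives $R(\theta)\le\omega/2+\varepsilon+C\sqrt{d/n}$. If $\varepsilon+d/n$ is below a small constant, Lemma 8.2 and the Lipschitz property of $R$ give $\|\theta+\beta\|\ge c$. Then (8.9) follows from Lemma 8.2 and (8.5). Otherwise (8.9) holds with a large $C$, because $|\langle g,\Delta\rangle|\le C$.

Every coordinatewise minimizer satisfies $L_n(\theta)\le\omega_n/2$. To see this, take $j\in J$ and let $t\to\pm\infty$ in $\theta+te_j$.

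**Proof of Theorem 4.1 a).** By (4.1) the claim is trivial unless $k\Lambda\le n$ and $\lambda s+\rho^2\le1/4$.

Partition $S\cup J$ into at most $3k/b$ blocks $B$ of size at most $b$. For a block with $g_B\ne0$, put $t^2=\rho^2+\lambda|B\setminus J|$ and $v=-tg_B/\|g_B\|$. Minimality gives $L_n(\theta+v)-L_n(\theta)\ge-t^2$. By (8.7), $\|g_B\|\le Ct$. Summing over the blocks,
$$\|g_{S\cup J}\|^2\le C(k\rho^2/b+\lambda s).$$
Insert this into (8.9) with $\varepsilon=0$ and use (4.1). ∎

Call $\theta$ *$(\lambda,\varepsilon)$-stable* if $L_n(\theta)\le\omega_n/2+\varepsilon$ and $F_\lambda\ge F_\lambda(\theta)-\varepsilon$ on $\mathcal C(\theta)$. Coordinatewise minimizers are stable for every $\varepsilon$. The last iterate of each stage of SingRank is stable as well, because $-\theta$ is a candidate and $L_n(\theta)+L_n(-\theta)\le\omega_n$.

**Lemma 8.5.** Let $\rho^2\le\varepsilon\le\gamma_0\lambda$ and $\lambda\le1/4$, where $\gamma_0$ is sufficiently small. Every $(\lambda,\varepsilon)$-stable $\theta\in\mathbb S_k$ satisfies $|g_j|\le C\sqrt\lambda$ for all $j$, and
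$$|g_j|\le C\sqrt\varepsilon,\qquad\theta_j^2\ge c\lambda\qquad\text{for }j\in J.$$
Moreover,
$$\|\Delta\|^2+\lambda\|\theta\|_0\le C\big(\lambda s+k(\varepsilon+\Lambda/n)\big).\tag{8.10}$$
The constants do not depend on $k$ or $\gamma_0$.

*Proof.* The bounds on $g_j$ follow from (8.7) with the steps $\pm\sqrt\lambda$ and $\pm\sqrt\varepsilon$.

If $j\in J$ and $|\theta_j|\le1/2$, the candidate that deletes column $j$ gives
$$\lambda-\varepsilon\le L_n(\theta-\theta_je_j)-L_n(\theta)\le C(\theta_j^2+\varepsilon).$$
Hence $\theta_j^2\ge c\lambda$ on $J$, and so $\lambda|J\setminus S|\le C\|\Delta\|^2$. Finally, $\|g_{S\cup J}\|^2\le C(k\varepsilon+s\lambda)$, so (8.9) gives (8.10). ∎

**Proof of Theorem 4.1 b).** We may replace $k$ by $\max(s,\|\theta\|_0)$. Apply Lemma 8.5 with $\varepsilon=\rho_k^2$. If the constant in the lower bound on $\lambda$ is large, the term $Ck(\varepsilon+\Lambda/n)$ in (8.10) is at most $\lambda k/2$. This gives $k\le Cs$, and then $\|\Delta\|^2\le C\lambda s$. ∎

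**Proof of Theorem 4.2.** Let $k=Ks$, with an integer $K$ fixed below. For $C_0$ large in terms of $K$ and $\gamma_0$, every stage has $\rho^2\le\varepsilon\le\gamma_0\lambda$ and $\Lambda/n\le\gamma_0\lambda$. In particular $k\Lambda\le n$.

Apply (8.5) and (8.7) at $\beta$. For all $\theta\in\mathbb S_k$ we get
$$|L_n(\theta)-L_n(\beta)|\le C\big(\|\theta-\beta\|^2+\gamma_0\lambda k\big),\tag{8.11}$$
where the case $\|\theta-\beta\|>1/2$ is trivial.

Next let $\theta^\circ$ minimize $L_n$ over the unit vectors in $\mathbb R^B$, where $B\supset S$ and $|B|\le k$. Steps of length $\rho$ show that $|g_j(\theta^\circ)|\le C\rho$ for $j\in B$. Also $L_n(\theta^\circ)\le\omega_n/2$. By (8.9),
$$\|\theta^\circ-\beta\|^2\le Ck(\rho^2+\Lambda/n).\tag{8.12}$$
Together with (8.11) this yields
$$L_n(\theta)\ge L_n(\beta)-C\gamma_0\lambda k\qquad\text{for all }\theta\in\mathbb S_{k-s}.\tag{8.13}$$

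We show by induction over the stages that all iterates have fewer than $k-s$ nonzero entries. At the start of the stage with price $\lambda$,
$$F_\lambda(\theta)\le L_n(\beta)+C\lambda(s+\gamma_0k).\tag{8.14}$$
For $\lambda=1/4$ this is trivial. For later stages it follows from (8.10) and (8.11), applied to the stable point that ended the previous stage.

During the stage $F_\lambda$ decreases, and $\|\theta\|_0$ grows by at most one per step. An iterate with $\|\theta\|_0=k-s$ would satisfy
$$k-s\le C_2(s+\gamma_0k)$$
by (8.13) and (8.14), where $C_2$ does not depend on $K$ or $\gamma_0$. This is impossible for $\gamma_0\le1/(2C_2)$ and $K>2(C_2+1)$. The induction is complete.

By (8.13) and (8.14), $F_\lambda$ falls by at most $C\lambda s$ during a stage. Each accepted step gains more than $\gamma\lambda$, and there are at most $C\ln n$ stages. This bounds the number of iterations. The error bound is (8.10) for the last stage. ∎

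**Proof of Theorem 4.4.** Put $\varepsilon=C_0\rho_s^2$. By Theorems 4.1 b) and 4.2, each $\theta$ in question is $(\lambda,\varepsilon)$-stable and lies in $\mathbb S_k$ with $k=Ks$. Here $K$ is as in the previous proof, chosen at least as large as the constant in Theorem 4.1 b). Lemma 8.5 applies, and
$$\|\Delta\|^2\le\frac{Cs\Lambda}n,\qquad \frac{s^2\Lambda^2}{n^2}\le s\varepsilon\le\frac Cn\Big(\frac{s^5\Lambda^3}n\Big)^{1/3}.\tag{8.15}$$

Let $\theta\to\beta$ in (H3). Lemma 8.2 shows that $\langle Hu,u\rangle\ge c\|u\|^2$ for $u\perp\beta$. The bound $\|\nabla R(\theta)\|\le C\|\theta-\beta\|$ shows that $\|H\|\le C$.

Put $\Delta^\circ=-H_S^+W$ and $V=W+H\Delta^\circ$. Since $W\perp\beta$, the vector $V$ vanishes on $S$. Every entry of $\Delta^\circ$ and of $V$ has the form $\langle W,u\rangle$ for a deterministic $u$ with $\|u\|\le C$. So with probability at least $1-1/n$,
$$\|\Delta^\circ\|_\infty+\|V\|_\infty\le C\sqrt{\Lambda/n},$$
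with $C$ independent of $C_1$.

Let $\zeta=\Delta-\Delta^\circ$. It is supported on $S\cup J$, and $\langle\beta,\zeta\rangle=-\|\Delta\|^2/2$. By (8.6), (H3) and (8.15),
$$\langle H\zeta,\zeta\rangle\le\langle g-V,\zeta\rangle+C\frac{s\Lambda}n\|\zeta\| .$$
The bounds on $g$ from Lemma 8.5 now give
$$c\|\zeta\|^2\le Cs\varepsilon+C\sqrt\lambda\,\|\zeta_{S\setminus J}\|_1+C\sqrt{\Lambda/n}\,\|\zeta_{J\setminus S}\|_1,\tag{8.16}$$
where only the constant in front of $s\varepsilon$ depends on $C_1$.

On $S\setminus J$ we have $|\zeta_j|\ge|\beta_j|/2$. On $J\setminus S$ we have $|\zeta_j|=|\theta_j|\ge c\sqrt\lambda$. Take $C_1$ large, and then take the constant in the condition on $\min_S|\beta_j|$ large. The last two terms of (8.16) are then absorbed by the left side, and $\|\zeta\|^2\le Cs\varepsilon$.

Any index in $S\setminus J$ or $J\setminus S$ would contribute at least $c\lambda$ to $\|\zeta\|^2$. By (8.15) this is impossible when $s^5\Lambda^3/n$ is small enough. Hence $J=S$.

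For $\hat\theta^{\rm or}$ we have $|g_j|\le C\sqrt\varepsilon$ on all of $S$, and (8.12) supplies the first bound in (8.15). So (8.16) holds for it without the last two terms. Both vectors are therefore within $C\sqrt{s\varepsilon}$ of $\beta+\Delta^\circ$. ∎

### 8.4 Proof of Theorem 5.1

Put $\delta=s/n$ and let $a>0$ be a small absolute constant. In this proof, $c$, $C$ and the constants in $O(\cdot)$ are absolute and do not depend on $a$. If the constant in the hypothesis is large enough in terms of $a$, then
$$b\Lambda/n\le a^2\delta^2,\qquad b\Lambda\le a^3s,\qquad\delta\Lambda\le a.\tag{8.17}$$
Each probabilistic estimate below fails with probability $O(n^{-2})$.

For unit vectors $\theta$ the risk is
$$R(\theta)=\pi^{-1}\arccos\big(\langle\beta,\theta\rangle/\sqrt2\big).\tag{8.18}$$

Let $E$ be a fixed $q$-dimensional subspace supported on at most $2s$ columns, and fix a unit vector $\theta^*\in E$. Combine (8.2), Lemma 8.3 with $w=\infty$, and Step 1 of the proof of Proposition 8.4. On the event that the matrix entries are bounded as in that proof, and outside an event of probability $e^{-10q\Lambda}$, all unit vectors $\theta\in E$ satisfy
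$$|(L_n-R)(\theta)-(L_n-R)(\theta^*)|\le C\big(\|\theta-\theta^*\|\sqrt{q\Lambda/n}+q\Lambda/n\big).\tag{8.19}$$
Taking $E=\mathbb R^S$ and $\theta^*=\beta$, and using (8.18), proves the claim on $\hat\theta^{\rm or}$.

**Step 1: A score that ties many rows.** Let $w\in\mathbb R^S$ be orthogonal to $\beta$ with entries $\pm s^{-1/2}$ on $S$. Put
$$\alpha=a\delta\sqrt{s/b}\le a,\qquad\theta^0=\beta\cos\alpha+w\sin\alpha .$$
Call $\{x:|\langle\theta^0,x\rangle|\le\delta/4\}$ the *slab*.

We generate the data in two steps. First draw an i.i.d. sample $\tilde Z_1,\dots,\tilde Z_n$. Let $\mathcal K$ index its rows in the slab, and put $m=|\mathcal K|$. Then replace these rows by the first $m$ terms of an independent i.i.d. sequence from the law of $Z$ conditioned on the slab. The result $Z_1,\dots,Z_n$ has the correct distribution. Chernoff's bound gives $s/10\le m\le s/4$.

Let $v$ be the shortest vector in $\mathcal V=\mathbb R^S\cap(\theta^0)^\perp$ such that $\langle\theta^0+v,X_i\rangle=0$ for all $i\in\mathcal K$. The projections of these rows onto $\mathcal V$ form an $m\times(s-1)$ standard Gaussian matrix, independent of their $\theta^0$-scores. Its smallest singular value is at least $\sqrt s/4$, so $\|v\|\le\delta$. The direction of $v$ is uniform in $\mathcal V$, so $\|v\|_\infty\le C\delta\sqrt{\Lambda/s}$.

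Let $\theta^*=(\theta^0+v)/\|\theta^0+v\|$. By (8.17),
$$\frac\alpha2\le\|\theta^*-\beta\|\le2\alpha,\qquad\|\theta^*-\beta\|_\infty\le\frac{Ca\delta}{\sqrt b},\qquad\frac1{2\sqrt s}\le\theta_j^*\le\frac2{\sqrt s}\quad(j\in S).\tag{8.20}$$

Split $L_n=L^{\rm in}+L^{\rm out}$, where $L^{\rm in}$ counts the pairs inside $\mathcal K$. For $|B|=b$ let $E_B$ be the span of $\theta^*$ and $\mathbb R^B$. Write its unit vectors as
$$\theta=\theta^*\cos\phi+u\sin\phi,\qquad\phi\in[0,\pi],\quad u\perp\theta^*,\quad\|u\|=1.$$
Steps 2 to 4 prove that, uniformly in $B$ and $\theta$,
$$L^{\rm out}(\theta)-L^{\rm out}(\theta^*)\ge c\phi^2-Ca\delta^2.\tag{8.21}$$

Let $Q$ and $\tilde Q$ be the counting measures of $(Z_i)_{i\in\mathcal K}$ and $(\tilde Z_i)_{i\in\mathcal K}$. Let $\tilde P_n$ and $\tilde L_n$ refer to the sample $\tilde Z$, and write $[\mu,\mu']=\iint\ell(\theta)\,d\mu\,d\mu'$. The data have counting measure $n\tilde P_n+Q-\tilde Q$. Therefore
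$$L^{\rm out}=\tilde L_n+\frac2{n-1}[\tilde P_n,Q-\tilde Q]+\frac{[\tilde Q,\tilde Q]-2[Q,\tilde Q]}{n(n-1)}.\tag{8.22}$$
Given the replacement sequence, $\theta^*$ depends on $\tilde Z$ only through $m$. Estimates for $\tilde Z$ thus need a union bound over at most $np^b$ fixed subspaces.

**Step 2: The first term of (8.22).** By (8.20) we can write $u=u'-\langle u',\theta^*\rangle\theta^*$ with $u'\in\mathbb R^B$ and $\|u'\|\le2$. Hence
$$|\langle\beta,u\rangle|=|\langle\beta-\theta^*,u\rangle|\le Ca\delta+C\alpha^2\sqrt{b/s}\le Ca\delta .$$
Since $\langle\beta,\theta^*\rangle\ge1/2$, formula (8.18) gives $R(\theta)-R(\theta^*)\ge c\phi^2-Ca\delta\phi$. By (8.19) and (8.17),
$$\tilde L_n(\theta)-\tilde L_n(\theta^*)\ge c\phi^2-Ca\delta\phi-Ca\delta^2 .$$

**Step 3: The second term.** The functions $\ell(\theta;z,\cdot)$, with $\theta\in E_B$ and arbitrary $z$, form a VC class of dimension $O(b)$. So replacing $\tilde P_n$ by $P$ changes the second term by $O(\delta\sqrt{b\Lambda/n})=O(a\delta^2)$. It remains to sum $h_z(\theta)-h_z(\theta^*)$ over the rows of $Q$ and of $\tilde Q$.

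For these $2m$ rows, the components orthogonal to $\theta^0$ are standard normal. The $\theta^*$-scores vanish on $Q$, and given $\mathcal K$ the rows of $\tilde Q$ are independent of $v$. Gaussian tail and matrix bounds, together with (8.17), give uniformly in $B$ and $u$
$$\max|\langle\theta^*,x\rangle|\le C\delta\sqrt\Lambda\le Ca,\qquad\sum\langle u,x\rangle^2\le Cm,\qquad\sum\langle\beta,x\rangle^2\le Ca^2m.\tag{8.23}$$

For unit vectors $\theta$ we have $h_z(\theta)=\Psi(\langle\theta,x\rangle,y,\langle\beta,\theta\rangle)$, where
$$\Psi(t,y,r)=P\big((y-Y')(t-T')<0\big)$$
and $(T',Y')$ is centered normal with variances $1,2$ and covariance $r$. For $|r|\le1$, the first and second derivatives of $\Psi$ are bounded. The function
$$\chi(y)=\partial_t\Psi(0,y,1)=(1-2\Phi(y))/\sqrt{2\pi}$$
is odd and bounded. Since $y=\xi+\langle\beta,x\rangle$, Taylor's formula gives for each of these rows
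$$h_z(\theta)-h_z(\theta^*)=\sin\phi\,\langle u,x\rangle\big(\chi(\xi)+O(a+|\langle\beta,x\rangle|)\big)+O\big(\phi^2(1+\langle u,x\rangle^2)+a\delta\phi\big).$$

The errors $\xi$ are independent of all predictors, and hence of $\theta^*$. By Hoeffding's inequality and a net for $u$, the sum of $\chi(\xi)\langle u,x\rangle$ over $Q$, or over $\tilde Q$, is $O(\sqrt{mb\Lambda})=O(am)$. The other terms are bounded by (8.23) and the Cauchy–Schwarz inequality. So the second term of (8.22) changes between $\theta^*$ and $\theta$ by
$$O(a\delta\phi+\delta\phi^2+a\delta^2).$$

**Step 4: The third term and the inner pairs.** We claim that
$$[\tilde Q,\tilde Q],\ [Q,\tilde Q]=m^2/2+O(am^2)\tag{8.24}$$
for all $\theta\in E_B\setminus\{0\}$, and that the same holds for $[Q,Q]$ for all $\theta\in\mathbb R^B\setminus\{0\}$.

Two slab rows are ordered differently by $Y$ and by $\xi$ with probability at most $C\,\mathbb E|\langle\beta,X-X'\rangle|\le Ca$, the expectation being taken in the slab. By bounded differences there are $O(am^2)$ such pairs. So we may replace $Y$ by $\xi$.

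Ties are negligible. Suppose that a nonzero $\theta\in E_B$ ties more than $2b$ rows of $\tilde Q$ to other rows. Choose a root in each tie class, taken from $Q$ if possible. At least $b+1$ rows of $\tilde Q$ are not roots. Given the roots, the differences of these rows to their roots have a joint density. Their projections therefore span $E_B$ almost surely, which contradicts $\theta\neq0$. The same argument applies to $Q$ and $\mathbb R^B$. So only $O(bm)=O(am^2)$ of the relevant pairs are tied.

Now condition on the predictors. As $B$ and $\theta$ vary, the pairs show at most $e^{Cb\Lambda}$ sign patterns. For each pattern, the number of pairs discordant with $\xi$ has mean equal to half the number of untied pairs. It deviates from this mean by $am^2$ with probability at most $2e^{-ca^2m}$. By (8.17), a union bound proves the claim.

By (8.24), the third term of (8.22) changes by $O(a\delta^2)$. Adding the three bounds proves (8.21).

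If $\theta\in E_B$ is not a multiple of $\theta^*$, its scores on $\mathcal K$ are those of a nonzero vector in $\mathbb R^B$. The claim on $[Q,Q]$ then gives $L^{\rm in}(\theta)\ge c\delta^2$. We now fix $a$ small enough that this dominates the error in (8.21). For all such $\theta$,
$$L_n(\theta)\ge L^{\rm out}(\theta^*)+c(\phi^2+\delta^2).\tag{8.25}$$
If $\theta$ vanishes at $r$ indices of $S$, then (8.20) gives $\phi^2\ge\sin^2\phi\ge r/(4s)$.

**Step 5: Breaking the ties.** Choose $v'\in\mathcal V$ with $\langle v',X_i\rangle=Y_i$ for $i\in\mathcal K$, and put $\theta^\mu=\theta^*+\mu v'$ with $\mu>0$. This score orders $\mathcal K$ perfectly.

Almost surely $\theta^*$ ties no pair other than those inside $\mathcal K$. So $L^{\rm out}$ is constant on a ball of some radius $2t_0<1/(2\sqrt s)$ around $\theta^*$. For small $\mu$, the vector $\theta^\mu$ has support $S$, has no tied scores, and satisfies $L_n(\theta^\mu)=L^{\rm out}(\theta^*)$.

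Let $\vartheta$ agree with $\theta^\mu$ outside $B$. Let $\vartheta^*$ agree with $\vartheta$ on $B$ and with $\theta^*$ outside $B$. Then $\|\vartheta-\vartheta^*\|\le\mu\|v'\|$, $\|\vartheta^*\|\ge1/2$, and the two vectors have the same support.

If $\|\vartheta^*-\theta^*\|<t_0$, then $\vartheta$ drops no column and $L_n(\vartheta)\ge L^{\rm out}(\vartheta)=L_n(\theta^\mu)$.

Otherwise, suppose that $\vartheta$ drops $r\ge0$ columns of $S$. The directions of all such $\vartheta^*$, together with their limits, form a compact subset of $E_B$ that does not contain $\pm\theta^*$. By (8.25), this set lies in
$$\{L_n>L^{\rm out}(\theta^*)+cr/s\}.$$
The latter set is open, because $L_n$ is lower semicontinuous. For small $\mu$ it therefore contains the directions of all such $\vartheta$ as well.

There are only finitely many choices of $B$ and $r$, so one $\mu>0$ works for all of them. Thus $F_\lambda(\vartheta)\ge F_\lambda(\theta^\mu)$ for every $\lambda\le c/s$, and $\theta^\mu/\|\theta^\mu\|$ is a $b$-wise minimizer. By (8.20), for small $\mu$ its squared distance from $\beta$ is at least $\alpha^2/9=a^2s^3/(9bn^2)$. ∎
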